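# Dominance of Model Averaging for Nonlinear Regression Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article asks whether nonlinear model averaging can guarantee a risk no larger than that of the largest candidate, as Mallows averaging can for linear models. The setting is fixed-design regression with normal errors and two nested candidates, one of which is linear. Suppose first that the larger candidate adds to the linear one a nonlinear part with a free scale. Then an explicit weight, computed from the Jacobian of the fit, dominates nonlinear least squares at every mean and noise level, without convexity or correct specification. If the smaller candidate is the nonlinear one, the same formula dominates, but it must be switched off wherever the fit differs from the fit of the model's convex hull. In both cases we find the exact ceiling, as the noise level tends to zero, on all dominating weights. Consequently, for a submodel of codimension at least four in a linear model, the nonlinear information criterion dominates at all noise levels if and only if the submodel is convex.

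**KEYWORDS** Dominance; James–Stein estimator; Model averaging; Nonlinear regression model; Weight-choosing criterion

## 1. Introduction

A strong argument for model averaging is that it can improve on the largest model whatever the true mean may be. For nested linear models whose regressors enter in groups of at least four, Hansen (2014) proved this for the local asymptotic risk of Mallows averaging. Zhang, Ullah, and Zhao (2016) obtained a finite-sample version.

Feng, Liu, Yao, and Zhao (2021) cite these results in motivating nonlinear model averaging (NMA). They choose weights by the nonlinear information criterion (NIC) and prove its asymptotic optimality. They do not ask whether dominance survives nonlinearity, and asymptotic optimality does not settle the matter.

This article studies that question for two nested candidates, one of them linear, under normal errors. The answer depends on which candidate is nonlinear. There are three contributions.

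1. We replace the James–Stein constant, the number of extra parameters minus two, by an explicit function $c(y)$. The resulting weights dominate in finite samples. In particular, a larger model with a free scale need not be convex.
2. We prove that $2c(y)$ is the exact small-noise ceiling on the normalized weight of every dominating rule. If the smaller model is nonlinear and its convex hull fills the larger linear model, the ceiling is zero, however large the difference in dimension.
3. We prove that, for a submodel of codimension at least four in a linear model, NIC dominates at all noise levels exactly when the submodel is convex.

Several earlier works are related. Bock (1982) shrinks toward convex polyhedra, and Sengupta and Sen (1991) improve least squares over polyhedral convex cones. The closest work is Kuriki and Takemura (2000). They use curvature-dependent weights along normal rays, both to shrink toward a convex set with piecewise smooth boundary and to improve least squares over such a convex cone. Our positive results for convex sets are variants of theirs. What is new is the treatment of nonconvex models, the ceiling for arbitrary weights, and the necessity of convexity.

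Hansen (2016) allows nonlinear restrictions, but his dominance is local and asymptotic. Hansen and Sokol (2014) show that the divergence of a nonconvex least squares fit can underestimate its degrees of freedom, and the sign of that error underlies the asymmetry found here. Our proofs also use the approach to risk comparison through Bayes risks and differential inequalities (Brown 1971), and the persistence of singularities under the gradient flow of a distance function (Albano et al. 2013).

The Cobb–Douglas model simulated by Feng et al. illustrates both outcomes. With a free scale and at least two inputs, its least squares fit is strictly improved by averaging with the null fit. Yet NIC averaging of that same fit with a saturated model can be worse than the saturated model, at every noise level.

Section 2 describes the framework, Section 3 states the results, Section 4 treats the examples, and Section 5 concludes. Proofs are in the Appendix.

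## 2. Nonlinear Model Averaging

### 2.1. The Setup

We observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_p),$$
where $\mu\in\mathbb R^p$ is unrestricted. The variance is known, except in Remark 2. If $p$ design points are each replicated $r$ times, $y$ is the vector of cell means and $\sigma^2$ is proportional to $1/r$. Small noise therefore corresponds to a large sample.

A candidate is identified with its set of mean vectors. Let $M_1\subset M_2$ be nonempty closed sets, and let $P_s(y)$ be a Borel choice of a nearest point of $M_s$. This is the nonlinear least squares fit. It is unique and differentiable almost everywhere (a.e.), with Jacobian $J_s$.

**Assumption 1.** One of the following holds.

- **Case L.** The larger model is linear: $M_2=\mathbb R^p$.
- **Case C.** $M_1$ is a linear subspace, $M_1+M_2=M_2$, and $M_2$ is a cone, meaning $aM_2\subset M_2$ for all $a\ge0$.

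The nonlinear model need not be smooth or convex. In Case L, a linear model of smaller dimension is handled by projecting the data onto it. In Case C we take $P_2=P_1+P'$, where $P'$ is a nearest-point map onto the cone $M'=M_2\cap M_1^\perp$.

### 2.2. The NMA Estimator

Put
$$G=P_2-P_1,\qquad D=J_2-J_1,\qquad \Omega=\{y:G(y)\ne0\}.$$
For a Borel weight $w:\mathbb R^p\to[0,1]$, the NMA estimator is $\hat\mu=wP_1+(1-w)P_2$. In both cases $\langle y-P_2,G\rangle=0$. The gain over the larger model is therefore
$$V(\mu)=E\|P_2-\mu\|^2-E\|\hat\mu-\mu\|^2=E\left[2w\langle\varepsilon,G\rangle-w^2\|G\|^2\right].\tag{1}$$
The weight *dominates* if $V(\mu)\ge0$ for all $\mu$. It *strictly dominates* if $V(\mu)>0$ for all $\mu$.

### 2.3. Weight-Choosing Rules

At a regular interior minimizer, the implicit function theorem gives $J_s=\beta_s\Lambda_s^{-1}\beta_s^T$. Here $\beta_s$ is the Jacobian of the mean vector with respect to the parameters, and $\Lambda_s$ is half the Hessian of the sum of squares. Thus $\operatorname{tr}J_s$ is the penalty $n\pi_{s,n}$ of Feng et al. We use $\operatorname{tr}J_s$ as the penalty at all points of differentiability. Minimizing
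$$\|y-\hat\mu\|^2+2\sigma^2\{w\operatorname{tr}J_1+(1-w)\operatorname{tr}J_2\}$$
over $w\in[0,1]$ gives, on $\Omega$,
$$w_{\rm NIC}=\min\left\{1,\frac{\sigma^2(\operatorname{tr}D)_+}{\|G\|^2}\right\}.\tag{2}$$
All weights are set to zero off $\Omega$.

We now define an alternative. In Case C let $\mathcal E=\Omega$. In Case L let $\bar P$ be the projection onto the closed convex hull $\bar M$ of $M_1$, and let
$$\mathcal E=\{y\notin M_1:\bar P(y)\in M_1\}.$$
This is the part of $\Omega$ on which the model and its convex hull give the same fit. For a.e. $y\in\mathcal E$, the matrix $D(y)$ is positive semidefinite and has an eigenvalue equal to one (Section A.1). At these points put
$$c(y)=\left[\int_0^\infty\frac{1+t}{\det\{I+tD(y)\}}\,dt\right]^{-1},\tag{3}$$
and put $c(y)=0$ elsewhere. For $0<\alpha\le2$, define
$$w_\alpha=\min\left\{1,\frac{\alpha\sigma^2c}{\|G\|^2}\right\}.\tag{4}$$

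**Remark 1.** Let the eigenvalues of $D$ be $1,\lambda_2,\dots,\lambda_p$, and let $\lambda=\max_{i\ge2}\lambda_i$. Then $1/c=\int_0^\infty\prod_{i\ge2}(1+t\lambda_i)^{-1}dt$. Hence $c>0$ exactly when $\operatorname{rank}D\ge3$. For linear models differing by $k\ge2$ parameters, $c=k-2$.

The inequalities $(1+t\lambda)^{\lambda_i/\lambda}\le1+t\lambda_i\le e^{t\lambda_i}$ give, on $\mathcal E$,
$$\operatorname{tr}D-1-\lambda\le c\le\operatorname{tr}D-1.\tag{5}$$
On $\mathcal E$, therefore, $w_1$ is close to the NIC weight when $\operatorname{tr}D$ is large relative to $1+\lambda$.

## 3. Properties of the Weights

We first show that (4) dominates, then that its largest version reaches the ceiling for all dominating rules, and finally what this implies for NIC.

**Theorem 1.** *If Assumption 1 holds and $0<\alpha\le2$, then for every $\mu$ and $\sigma>0$ the weight $w_\alpha$ satisfies*
$$V(\mu)\ge(2-\alpha)\,\sigma^2E[w_\alpha c].$$
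*It strictly dominates if $\alpha<2$ and $\operatorname{rank}D\ge3$ on a subset of $\mathcal E$ of positive measure.*

In Case C, the rank condition holds if $M_2$ is a $C^2$ manifold of dimension at least $\dim M_1+3$ near one of its points. Indeed, $P_2$ is $C^1$ near that point, and at the point $J_2$ is the projection onto the tangent space. Theorem 1 is thus a James–Stein theorem for nonlinear least squares. It allows competing local minima and any degree of misspecification.

**Remark 2.** Suppose an independent estimate $\hat\sigma^2\sim\sigma^2\chi^2_m/(m+2)$, $m\ge1$, is available, for example from replicates. Then (4) still dominates with $\hat\sigma^2$ in place of $\sigma^2$. See Section A.2.

The next theorem concerns arbitrary weights, which may depend on the noise level in any way.

**Theorem 2.** *Let Assumption 1 hold. Let $\sigma_k\to0$, and let $w^{(k)}$ be Borel weights whose gains at noise level $\sigma_k$ satisfy $\inf_\mu V_k(\mu)\ge-\delta_k\sigma_k^4$, where $\delta_k\to0$. Then, for every bounded Borel set $Q$,*
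$$\limsup_{k\to\infty}\ \sigma_k^{-2}\int_Qw^{(k)}\|G\|^2\,dy\le2\int_Qc\,dy.\tag{6}$$
*The dominating weights (4) with $\alpha=2$ attain equality for every $Q$.*

*Moreover, if $c=0$ a.e. on an open set $U$, then $\sigma_k^{-4}\int V_k\varphi\,d\mu\to0$ for every nonnegative $\varphi\in C_c^\infty(U)$.*

For linear models, (6) is the familiar ceiling $2(k-2)$ on the shrinkage constant. For $k\ge3$, James–Stein shrinkage then uses a weight of order $\sigma^2$ and gains order $\sigma^4$ away from the submodel. Theorem 2 shows that both orders are unattainable where $c=0$. In Case L this includes the open set on which $M_1$ and its convex hull give different fits.

**Remark 3.** The integrand in (1) is concave in $w$. A weight that also uses independent residuals, with a law free of $\mu$, can therefore be replaced by its conditional mean given $y$ without reducing $V$. Theorem 2 applies to that conditional mean, so estimating the variance does not remove the ceiling.

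**Theorem 3.** *Let Assumption 1 hold, and let $V$ be the gain of $w_{\rm NIC}$.*

1. *Suppose $\operatorname{tr}D>2c$ on a subset of $\Omega$ of positive measure. Then there are $\kappa,\sigma_0>0$ such that $\inf_\mu V(\mu)\le-\kappa\sigma^4$ for all $\sigma<\sigma_0$. If both models are cones, NIC fails to dominate at every $\sigma$.*
2. *In Case L, the condition in part 1 holds for every nonconvex $M_1$.*
3. *In Case L, if $M_1$ is convex and has dimension at most $p-4$, then NIC dominates at every $\sigma$.*

*In particular, in Case L with $M_1$ of Hausdorff dimension at most $p-4$, NIC dominates at all noise levels if and only if $M_1$ is convex.*

For linear models, the necessary condition $\operatorname{tr}D\le2c$ reads $k\le2(k-2)$. This is Hansen's requirement of four extra parameters.

**Remark 4.** The failure can be large. In Case L we have $\operatorname{tr}D\le p$, so $w_{\rm NIC}\|G\|\le\sigma\sqrt p$. The risk of NIC is therefore at most $4p\sigma^2$, four times that of the larger model.

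The factor four is sharp as $p\to\infty$. Take $\mu=0$ and $\sigma=1$, and let $M_1$ be a finite net of the sphere of radius $2\sqrt p$. Then $J_1=0$ a.e. Let the mesh tend to zero and then let $p\to\infty$. Since $\|y\|/\sqrt p\to1$, we obtain $\|G\|/\sqrt p\to1$, $w_{\rm NIC}\to1$, and $\|\hat\mu\|/\sqrt p\to2$ in probability. Fatou's lemma gives the claim.

## 4. Application: Cobb–Douglas and Power Models

Consider the mean function
$$\theta_0\prod_{k=1}^s x_{k}^{\theta_k}\tag{7}$$
at $p$ distinct positive input vectors. Let $\theta_0\in\mathbb R$, and let the exponents range over a compact box with nonempty interior. Suppose the design matrix with rows $(1,\log x_1,\dots,\log x_s)$ has full column rank. The set $M$ of mean vectors is a closed cone. Taking logarithms shows that it is a smooth manifold of dimension $s+1$ near each point with $\theta_0\neq0$ and interior exponents.

**The nonlinear model as the larger candidate.** Take $M_2=M$ and $M_1=\{0\}$. For $s\ge2$ and $0<\alpha<2$, Theorem 1 shows that multiplying $\hat\theta_0$ by $1-w_\alpha$ strictly reduces the risk, at every $\mu$ and $\sigma$. The improved estimate is still a Cobb–Douglas function.

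Case C also covers a linear equation augmented by power factors $\psi_1x^{\psi_2}$ with free coefficients, as in the wage application of Feng et al., provided the augmented model is closed. At a regular interior minimizer, (3) becomes
$$\frac1c=\int_0^\infty\frac{(1+t)^{\dim M_1+1}\det\Lambda_2}{\det(\Lambda_2+t\beta_2^T\beta_2)}\,dt .$$
This uses only matrices that NIC already requires.

**The nonlinear model as the smaller candidate.** Take $M_1=M$ and $M_2=\mathbb R^p$, with $p>s+1$. Distinct exponential functions are linearly independent on any open set of exponents, so $M$ spans $\mathbb R^p$. Since $M$ is a symmetric cone, its convex hull is $\mathbb R^p$. Hence $\mathcal E$ is empty and $c\equiv0$.

By Theorem 3, NIC fails to dominate the saturated model at every $\sigma$. By Theorem 2, any dominating rule has weight $o(\sigma^2)$ on average over each compact subset of $\Omega$, and locally averaged gain $o(\sigma^4)$. This holds even for $s=1$, where a two-parameter curve is averaged with a model having arbitrarily many parameters.

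## 5. Concluding Remarks

Nonconvexity plays opposite roles in the two candidates. A larger model with a free scale may be nonconvex, and (4) still dominates. A smaller model inside a linear one can receive weight of the James–Stein order only where it agrees with its convex hull.

These results have limits. The ceiling is asymptotic and does not say that weights off $\mathcal E$ must be exactly zero. It concerns averages of the two least squares fits, so it does not cover additional candidates or estimators such as the multiple shrinkage of George (1986). Two nonlinear candidates and nonnormal errors are not treated.

## Appendix: Proofs

### A.1. Preliminaries

We use three standard facts.

**(F1)** Any selection of the subdifferential of a finite convex function is monotone. It is differentiable a.e., with a symmetric positive semidefinite derivative, and the convex function is differentiable wherever the selection is (Rockafellar and Wets 1998, Chapters 12–13). For a closed set $M$, the function $u(y)=\sup_{m\in M}\{\langle y,m\rangle-\|m\|^2/2\}$ is convex, and $\partial u(y)$ is the convex hull of the nearest points of $M$ to $y$.

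**(F2)** If $\Phi$ is injective on a Borel set $Q$ and differentiable at every point of $Q$, then $\int_{\Phi(Q)}f=\int_Qf(\Phi)|\det\nabla\Phi|$ for Borel $f\ge0$ (Federer 1969, 3.1.8 and 3.2.5).

**(F3)** Let $\Psi$ be finite and convex, and let $\eta\in\{0,1\}$. The inclusion $\dot x\in\eta x-\partial\Psi(x)$ has a unique locally Lipschitz solution from each starting point, and its time-$s$ flow is $e^{\eta s}$-Lipschitz. The right derivative exists at every time and is the element of least norm in $\eta x-\partial\Psi(x)$. Also,
$$\frac{d}{ds}\{\Psi(x)-\eta\|x\|^2/2\}=-\|\dot x\|^2\quad\text{a.e.}$$
See Brezis (1973, Chapter 3) or Ambrosio, Gigli, and Savaré (2008, Section 2.4). Applying the Lipschitz bound to a trajectory and its time shift shows that $e^{-\eta s}\|\dot x(s)\|$ is nonincreasing.

We treat the two cases together. In Case L put
$$h(y)=\operatorname{dist}(y,\bar M),\qquad \tilde G(y)=y-\bar P(y).$$
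In Case C put
$$h(y)=\max\{\langle y,v\rangle:v\in M',\ \|v\|\le1\},\qquad \tilde G=G.$$
In both cases $h$ is convex and 1-Lipschitz, $\|\tilde G\|=h$, and $\tilde G$ is a selection of $\partial(h^2/2)$. Also $\tilde G=G$ on $\mathcal E$. The function $\|G\|$ is 1-Lipschitz, so $\Omega$ is open.

For $t\ge0$ define $\Phi_t(y)=y+t\tilde G(y)$. Then
$$\tilde G\circ\Phi_t=(1+t)\tilde G,\qquad \Phi_t(\mathcal E)\subset\mathcal E,\qquad \|\Phi_t(y)-\Phi_t(y')\|\ge\|y-y'\|.\tag{8}$$
The last property is monotonicity. In Case L, the first two hold because $\bar P$ is constant along normal rays.

In Case C they are trivial where $h(y)=0$. Otherwise write $G(y)=h(y)v$, where $v$ is a maximizing unit vector. For $t>0$ and $v'\in M'$ with $\|v'\|\le1$,
$$\langle\Phi_t(y),v'\rangle\le h(y)\{1+t\langle v,v'\rangle\}.$$
Hence $v$ is the unique maximizer at $\Phi_t(y)$, with value $(1+t)h(y)$. This proves (8).

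Let $\mathcal E_0$ be the set of points of $\mathcal E$ at which $G$ and $\tilde G$ are differentiable with the same derivative. It has full measure in $\mathcal E$, since the derivatives agree at density points of $\mathcal E$ where both exist. On $\mathcal E_0$ the matrix $D$ is positive semidefinite, and differentiating (8) at $t=0$ gives $DG=G$.

By the last property in (8), preimages of null sets under $\Phi_t$ are null. For each fixed $t$, the chain rule therefore gives
$$D(\Phi_t(y))=(1+t)D(y)\{I+tD(y)\}^{-1}\qquad\text{for a.e. }y\in\mathcal E.\tag{9}$$

**Lemma 1.** *Let $w$ be a weight vanishing off $\mathcal E$. Put $W_t=w(\Phi_t)\det(I+tD)$ on $\mathcal E_0$, and $W_t=0$ elsewhere. If $W_t\ge w$ a.e. for each $t\in(0,1)$, then*
$$E[w\langle\varepsilon,G\rangle]\ge\sigma^2E\Big[\liminf_{j\to\infty}j(W_{1/j}-w)\Big].$$

*Proof.* On $\mathcal E$, the ratio of the normal densities at $\Phi_t(y)$ and $y$ is
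$$Z_t=\exp\left\{-\frac{t\langle\varepsilon,G\rangle+t^2\|G\|^2/2}{\sigma^2}\right\}.$$
Injectivity and (F2) give $E[W_tZ_t]\le E[w]$. Thus
$$E[(W_t-w)Z_t]\le E[w(1-Z_t)].$$
Divide by $t=1/j$ and let $j\to\infty$. Fatou's lemma applies on the left. Dominated convergence applies on the right for $t\le1/4$, because $\|G(y)\|\le\|G(\mu)\|+\|\varepsilon\|$. ∎

### A.2. Proof of Theorem 1

Write $w=w_\alpha$. Where $c=0$, we have $W_t\ge w=0$. Where $c>0$, put
$$H(t)=\int_t^\infty\frac{1+\tau}{\det(I+\tau D)}\,d\tau,$$
so that $H(0)=1/c$ and $H'(0)=-1$. Insert (9) into (3) and make the substitution $1+\tau=(1+t)(1+t')$, where $t'$ is the variable of integration. This gives
$$\frac1{c(\Phi_t)}=\frac{\det(I+tD)}{(1+t)^2}H(t).$$
Since $\|G(\Phi_t)\|=(1+t)\|G\|$, it follows that a.e.
$$W_t=\min\left\{\det(I+tD),\ \frac{\alpha\sigma^2}{\|G\|^2H(t)}\right\}.$$

Both entries are nondecreasing in $t$. At zero, the first has value one and derivative $\operatorname{tr}D\ge c$, by (5). The second has value $a=\alpha\sigma^2c/\|G\|^2$ and derivative $ac$. The right derivative of their minimum is therefore at least $wc$. Lemma 1 yields
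$$E[w\langle\varepsilon,G\rangle]\ge\sigma^2E[wc].\tag{10}$$
Since $w\|G\|^2\le\alpha\sigma^2c$, the stated bound follows from (1). Strictness follows from Remark 1 and the positivity of the normal density. ∎

*Proof of Remark 2.* The proof of (10) is valid for every $\alpha>0$. Conditioning on $\hat\sigma^2$ therefore gives $V\ge E[(2\sigma^2-\alpha\hat\sigma^2)wc]$.

For fixed $y$, write $wc=\hat\sigma^2q(\hat\sigma^2)$, where $q$ is nonnegative and nonincreasing. As in Baranchik (1970), replacing $q(\hat\sigma^2)$ by $q(2\sigma^2/\alpha)$ can only decrease the integrand. Finally,
$$E[(2\sigma^2-\alpha\hat\sigma^2)\hat\sigma^2]=\frac{(2-\alpha)\sigma^4m}{m+2}\ge0.\qquad∎$$

### A.3. Proof of Theorem 2

**Step 1: A limiting inequality.** Put $F_k=w^{(k)}G/\sigma_k^2$. Fix a nonnegative $\varphi\in C_c^\infty(\mathbb R^p)$, not identically zero. Let $\gamma_k$ be the $N(0,\sigma_k^2I)$ density and let $m_k=\varphi*\gamma_k$. By (1) and Fubini's theorem,
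$$\sigma_k^{-4}\int V_k\varphi=-2\int\langle F_k,\nabla m_k\rangle-\int\|F_k\|^2m_k.\tag{11}$$

Let $\iota=\|\nabla\varphi\|^2/\varphi$, with value zero where $\varphi=0$. It has compact support. It is bounded by $2\sup\|\nabla^2\varphi\|$, by Taylor's formula and nonnegativity of $\varphi$. Cauchy–Schwarz gives
$$\|\nabla m_k\|^2/m_k\le\iota*\gamma_k.$$
The finite numbers $N_k=\int\|F_k\|^2m_k$ therefore satisfy
$$N_k\le2\Big(N_k\int\iota\Big)^{1/2}+\delta_k\int\varphi,$$
so they are bounded. As $\varphi$ is arbitrary and $m_k\to\varphi$ uniformly, $(F_k)$ is bounded in $L^2_{\rm loc}$.

Every subsequence thus has a further subsequence converging weakly in $L^2_{\rm loc}$. Fix one, with limit $F$. The fields that are pointwise nonnegative multiples of $G$ form a closed convex set. Hence $F=\rho G$, with $\rho\ge0$ and $\rho=0$ off $\Omega$.

We have $\nabla m_k\to\nabla\varphi$ uniformly. Outside a ball whose interior contains the support of $\varphi$, the integral of $\iota*\gamma_k$ tends to zero. By Cauchy–Schwarz, that region contributes nothing in the limit to the first integral on the right of (11). Weak lower semicontinuity for the second integral now gives
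$$0\le\limsup_k\sigma_k^{-4}\int V_k\varphi\le-2\int\langle F,\nabla\varphi\rangle-\int\|F\|^2\varphi.\tag{12}$$
By mollification,
$$-\int\langle F,\nabla\varphi\rangle\ge\frac12\int\|F\|^2\varphi\tag{13}$$
for every nonnegative Lipschitz $\varphi$ with compact support.

**Step 2: $\rho=0$ a.e. off $\mathcal E$.** Only Case L needs an argument. Let $d=\operatorname{dist}(\cdot,M_1)$, and let $u$ be the function in (F1) for $M_1$, so that $d^2/2=\|\cdot\|^2/2-u$. Let $X_s$ be the flow of $\dot x\in x-\partial u(x)$. Along a trajectory $x(r)=X_r(y)$,
$$\|\dot x\|\le d(x),\qquad \frac{d}{dr}\frac{d(x)^2}{2}=\|\dot x\|^2.$$
Hence
$$d(y)\le d(x(r))\le e^rd(y).\tag{14}$$

Take a nonnegative $\varphi\in C_c^\infty(\Omega)$. By (14) and the bound on the speed, $\varphi\circ X_s$ is Lipschitz with compact support in $\Omega$, locally uniformly in $s$. On such supports $\rho=\|F\|/d$ is integrable.

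The semigroup property shows that the right derivative of $\varphi(X_s(y))$ in $s$ is $\langle G(y),\nabla(\varphi\circ X_s)(y)\rangle$ for a.e. $y$. By (13), the locally Lipschitz function $s\mapsto\int\rho\,\varphi\circ X_s$ is nonincreasing. Equivalently, as measures on $\Omega$, the image of $\rho\,dy$ under $X_s$ is at most $\rho\,dy$.

Let $\Sigma$ be the null set where $u$ is not differentiable. It follows that, for $\rho\,dy$-almost every $y\in\Omega$, we have $X_s(y)\notin\Sigma$ for all positive integers $s$.

Fix such $y$ and $s$, and put $\ell=d(x(s))$. Since $x(s)\notin\Sigma$, the speed at time $s$ equals $\ell$. By (F3), $\|\dot x(r)\|\ge e^{r-s}\ell$ for $r\le s$. Thus
$$d(y)^2=\ell^2-2\int_0^s\|\dot x\|^2dr\le e^{-2s}\ell^2.$$
With (14), this gives $\ell=e^sd(y)$. The bound on the speed also gives $\|x(s)-y\|\le(e^s-1)d(y)$. Consequently,
$$e^sd(y)\le\|x(s)-P_1(y)\|\le\|x(s)-y\|+d(y)\le e^sd(y).$$

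Equality holds throughout. So $x(s)=P_1(y)+e^sG(y)$, and $P_1(y)$ is a nearest point of $M_1$ to $x(s)$. For every $m\in M_1$ this implies
$$\langle G(y),m-P_1(y)\rangle\le\tfrac12e^{-s}\|m-P_1(y)\|^2.$$
Letting $s\to\infty$ shows that $P_1(y)=\bar P(y)$, so $y\in\mathcal E$.

**Step 3: $\rho h^2\le2c$ a.e. on $\mathcal E$.** We now have $F=\rho\tilde G$ in both cases. Let $Y_s$ be the flow of $\dot x\in-\partial(h^2/2)(x)=-h(x)\partial h(x)$. Along its trajectories,
$$\|\dot x\|\le h(x),\qquad e^{-s}h(x)\le h(Y_s(x))\le h(x).$$

For a nonnegative $\varphi\in C_c^\infty(\{h>0\})$, put $A(s)=\int\rho\,\varphi\circ Y_s$. Differentiating as in Step 2 and applying (13) gives
$$A(s)\ge A(0)+\frac12\int_0^s\!\int\rho^2h^2\,\varphi\circ Y_r\,dy\,dr.\tag{15}$$
This is an inequality between Radon measures on $\{h>0\}$. It therefore holds for every bounded Borel $\varphi\ge0$ with compact support in that set.

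We claim that
$$Y_s(x)=y\in\mathcal E_0\quad\Longrightarrow\quad x=\Phi_{e^s-1}(y).\tag{16}$$
After a time change, the trajectory is a gradient flow of the convex function $h$. Its speed in the new time is at most one and nonincreasing, and it equals $\|\nabla h(y)\|=1$ at $y$. The speed is therefore one throughout. It follows that $h(x)=e^sh(y)$ and $\|x-y\|\le h(x)-h(y)$.

Since $h$ is 1-Lipschitz, it increases at unit rate along the segment from $y$ to $x$. That segment thus has direction $\nabla h(y)$ and length $(e^s-1)h(y)$. This proves (16).

Let $Q\subset\mathcal E_0$ be a bounded Borel set of positive measure on which $D$ and $1/h$ are bounded. Take $\varphi=h^21_Q$. By (16) and (F2),
$$\int h^{-2}\varphi\circ Y_s\le B(s):=e^{-2s}\int_Q\det\{I+(e^s-1)D\}\,dy.$$
Cauchy–Schwarz and (15) give
$$A(s)\ge a(s):=A(0)+\int_0^s\frac{A(r)^2}{2B(r)}\,dr.$$
The function $a$ is finite, and $a'\ge a^2/(2B)$ a.e. If $A(0)>0$, integrating $(1/a)'$ yields $1/A(0)\ge\int_0^\infty ds/(2B(s))$. With $t=e^s-1$, this reads
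$$\frac1{|Q|}\int_Q\rho h^2\le2\left[\int_0^\infty\frac{1+t}{|Q|^{-1}\int_Q\det(I+tD)\,dy}\,dt\right]^{-1}.$$
The same bound is trivial if $A(0)=0$.

Now take $Q=\mathcal E_0\cap\{\|D\|\le N\}\cap B_r(y)$ and let $r\to0$. The determinant is a polynomial in $t$ whose coefficients are bounded on $Q$. Lebesgue's differentiation theorem and Fatou's lemma give $\rho h^2\le2c$ a.e. on $\mathcal E_0\cap\{\|D\|\le N\}$. Let $N\to\infty$.

**Step 4: Conclusion.** Every weak limit satisfies $\langle F,G\rangle=\rho\|G\|^2\le2c$ a.e. Testing weak convergence against $G1_Q$ proves (6). For the weights (4) with $\alpha=2$,
$$\sigma^{-2}w_2\|G\|^2=\min\{\sigma^{-2}\|G\|^2,2c\}\uparrow2c\qquad\text{as }\sigma\downarrow0,$$
which gives equality.

If $c=0$ a.e. on $U$, every weak limit $F$ vanishes on $U$. The last assertion then follows from (12) and the assumed lower bound on $V_k$. ∎

### A.4. Proof of Theorem 3

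*Part 1.* Choose a bounded set $Q\subset\Omega$ of positive measure on which $\operatorname{tr}D$ is bounded and exceeds $2c$. As $\sigma\to0$,
$$\sigma^{-2}\int_Qw_{\rm NIC}\|G\|^2\to\int_Q\operatorname{tr}D>2\int_Qc.$$
If no $\kappa$ and $\sigma_0$ as stated existed, some sequence $\sigma_k\to0$ would satisfy the hypothesis of Theorem 2. This would contradict (6).

If both models are cones, then $V_\sigma(\mu)=\sigma^2V_1(\mu/\sigma)$. Failure at one noise level is therefore failure at all.

*Part 2.* The set $U=\{y:\bar P(y)\notin M_1\}$ is open. It contains the nonempty set $\bar M\setminus M_1$ and is disjoint from $M_1$. Put $\tau=1/(2p)$ and
$$\Gamma(y)=\tau y+(1-\tau)P_1(y).$$
The point $P_1(y)$ is the unique nearest point of $M_1$ to $\Gamma(y)$, so $P_1\circ\Gamma=P_1$. By monotonicity, $\Gamma$ has a Lipschitz inverse on its range.

For $y\in U$, the point $x=\Gamma(y)$ lies in $\Omega\setminus\mathcal E$. Indeed, if $x\in\mathcal E$, then $x-P_1(y)$, and hence $y-P_1(y)$, would be normal to $\bar M$ at $P_1(y)$. This would give $\bar P(y)\in M_1$. Thus $c(x)=0$.

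For a.e. $y\in U$, the map $P_1$ is differentiable at both $y$ and $x$, and
$$J_1(x)=J_1(y)\{\tau I+(1-\tau)J_1(y)\}^{-1}.$$
The eigenvalues of $J_1(x)$ are therefore at most $1/(1-\tau)$. One of them is zero, because $P_1$ is constant on the segment from $P_1(y)$ to $y$. Hence
$$\operatorname{tr}D(x)\ge p-\frac{p-1}{1-\tau}>0.$$
These points $x$ cannot lie in a null set, since $\Gamma^{-1}$ is Lipschitz and $U$ has positive measure.

*Part 3.* Here $\mathcal E=\Omega$ and $0\preceq D\preceq I$. The range of $J_1$ has dimension at most $p-4$, so $T=\operatorname{tr}D\ge4$.

By (9), $T(\Phi_t)\ge T$. Also $\det(I+tD)\ge1+tT$. For $w=w_{\rm NIC}$ and $0<t<1$ we obtain
$$W_t\ge w\,\frac{1+tT}{(1+t)^2}\ge w.$$
Lemma 1 gives $E[w\langle\varepsilon,G\rangle]\ge\sigma^2E[w(T-2)]$. Since $w\|G\|^2\le\sigma^2T$, (1) yields
$$V(\mu)\ge\sigma^2E[w(T-4)]\ge0.$$
The final equivalence follows because the Hausdorff dimension of a convex set equals the dimension of its affine hull. ∎
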